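\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf Learning in Closed Loop for Unrestricted Controller Synthesis:\\ Sharp Sample Exponents near Generic Nonlinear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for Koopman-type models deteriorate with the input dimension when the model is learned from state--input data, and with the number of policy parameters when it is learned from state--policy data. This paper determines how much data is needed for synthesis over \emph{all} feedback laws, given $R$ rounds of $m$ snapshots at freely chosen state--input pairs. The plant is an unknown discrete-time $C^s$ system, $s\ge2$, with $d_x$ states, $d_a$ unconstrained inputs and a stabilizable linearization. The undiscounted stage cost is known, smooth, separable and quadratically bounded below, with a positive definite input Hessian. The task is to return a near-optimal feedback and an estimate of the optimal cost, on a sublevel set of that cost. Near every plant in an open dense set, the minimax error with exact snapshots has order $m^{-s\beta_R}$, where
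$$\beta_R=\min\Big\{\frac1{d_x},\ \frac1{d_x+d_a}\sum_{j=0}^{R-1}\Big(\frac{(s-1)d_a}{d_x+d_a}\Big)^j\Big\}.$$
For $s\ge3$, finitely many rounds therefore remove the input dimension from the exponent, and two rounds suffice exactly when $s\ge2+d_a/d_x$. Under Gaussian measurement noise the same holds, up to a logarithmic factor, with $d_x+2s$ in place of $d_x$. The plant need not be input-affine, and the optimal feedback may be discontinuous. Near some exceptional plants, no number of rounds improves the exponent. The results concern data, not running time.
\end{abstract}

\section{Introduction}
A model learned for control only has to be accurate where a good controller will use it. This idea underlies identification for control \cite{hjalmarsson}, and it reappears in the operator-theoretic treatment of nonlinear systems
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,a_t),\qquad x_t\in\mR^{d_x},\quad a_t\in\mR^{d_a}.
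\end{equation}
An \emph{input--state} model predicts the successor from features of the state and of the input value \cite{bold,morris}. A \emph{policy--state} model, introduced by Tang \cite{tang} as the Koopman--Nemytskii operator, predicts it from features of the state and of a feedback law $u$.

\subsection{Motivation: Which dimension governs the sample size?}
Both kinds of models are analyzed through the fill distance of a sample that is fixed in advance. An input--state sample must fill a set of dimension $d_x+d_a$. A policy--state sample must fill a set of dimension $d_x+d_v$, where $d_v$ is the number of policy parameters. Accordingly, \cite{tang} treats low-dimensional policy classes. It leaves synthesis over an unrestricted class open, and it mentions the alternation of learning and synthesis as a possibility outside its scope.

Suppose that the optimal policy were known. Evaluating it would require the dynamics only on its graph, which has dimension $d_x$. The question of this paper is whether \emph{finding} the globally optimal policy needs more data than that, and how the answer depends on the number of times the experiment can be redesigned.

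\subsection{Motivation: The optimal pairs form a thin set}
The obvious plan is to estimate the optimal policy and then sample near the estimate. For a nonconvex problem this plan has a gap. The optimal input can jump with the state or with the model, and the curvature of the cost around it can vanish. These features can persist under perturbation of the plant.

We therefore localize the whole trajectory together with its costates. Pontryagin's equations define a Fredholm map of index $d_x$. For a generic plant this map is a submersion at all optimal solutions, including those where the optimal input jumps or degenerates. The state--input pairs that could still be optimal then lie in a thin neighborhood of a $d_x$-dimensional set. Each round of experiments makes this neighborhood thinner.

\subsection{Contributions of this work}
The standing assumptions are in \S\ref{sec:setting}. Let $d=d_x$ for exact snapshots and $d=d_x+2s$ for snapshots with Gaussian noise. Define
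\begin{equation}\label{eq:beta}
\beta_0=0,\qquad \beta_k=\min\Big\{\frac1d,\ \frac{1+(s-1)d_a\beta_{k-1}}{d+d_a}\Big\}.
\end{equation}
This sequence is nondecreasing, and its closed form is the one in the abstract with $d$ in place of $d_x$.
\begin{enumerate}
\item We define \emph{regular} plants by a condition on the linearized Pontryagin equations. They form an open dense subset of the $C^s$ plants with stabilizable linearization (Theorem \ref{th:generic}).
\item We give a procedure that, after its first round, samples only near graphs of policies that are optimal for some unfalsified model. Given prior bounds on smoothness and stabilizability, and enough data, it returns an exponentially stabilizing feedback and an error bound for every plant satisfying these bounds (Theorem \ref{th:every}). Under noise this holds with high probability.
\item Near a regular plant, its error after $R$ rounds is $O(m^{-s\beta_R})$, with $m/\log m$ in place of $m$ under noise (Theorem \ref{th:upper}). The error includes both the excess cost over all feedback laws and the error of the predicted cost. Near the equilibrium, the excess cost alone has exponent $2(s-1)\beta_R$.
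\item No randomized $R$-round procedure improves either exponent on \emph{any} nonempty open set of plants (Theorem \ref{th:lower}). Regularity cannot simply be dropped from the upper bound (Proposition \ref{pr:flat}).
\end{enumerate}
For example, take $d_x=2$, $d_a=6$, $s=3$ and exact snapshots. Near a regular plant, the minimax errors for one, two and three rounds have orders $m^{-3/8}$, $m^{-15/16}$ and $m^{-3/2}$. Further rounds do not change the exponent.

\subsection{Related works}
\paragraph{Koopman-based synthesis} Error and stability bounds for kernel models are given in \cite{bold,morris}. For continuous-time input-affine systems, nonparametric synthesis is studied through operator Riccati equations in \cite{tang2} and through a learned stable manifold in \cite{chenzhu}. These works bound the errors of particular methods. Here the plant need not be input-affine, and the bounds are matched over all methods.

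\paragraph{Identification for control} The benefit of closed-loop experiments was quantified for linear models in \cite{hjalmarsson}. Control-oriented exploration of parametric nonlinear models is studied in \cite{wagenmaker}. In such parametric problems, a good design improves the constant in front of the rate. In the present problem it improves the exponent. The quadratic loss of certainty equivalence for linear--quadratic problems \cite{mania} is the reason for our factor $2(s-1)$ near the equilibrium.

\paragraph{Adaptive sampling} Refining a grid only on near-optimal pairs is the zooming principle of contextual bandits \cite{slivkins} and reinforcement learning \cite{sinclair}. The resulting rates depend on an instance-specific dimension. Growth or level-set conditions likewise give fast rates for the optimization of one function \cite{belitser,wbs} and for policy learning \cite{wbg}. We derive the required dimension bound from the dynamics. Lower bounds under limited adaptivity are known for convex optimization and bandits \cite{duchi,jiang}, and our nested construction follows the idea of hiding one scale per round in \cite{duchi}. We are not aware of an earlier determination of the exponents \eqref{eq:beta} for nonlinear optimal control.

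\paragraph{Geometry of extremals} Smoothness of the value function near an equilibrium goes back to Lukes \cite{lukes}. Our regularity condition is an infinite-horizon version of the classical notion of a Morse family \cite{weinstein}, and its genericity is proved by the usual method of parametric transversality.

\subsection{Organization of the paper and notations}
\S\ref{sec:prelim} states the problem and collects basic estimates. Regular plants are studied in \S\ref{sec:regular}. The learning procedure is analyzed in \S\ref{sec:learning}, lower bounds are proved in \S\ref{sec:lower}, and \S\ref{sec:conclusion} concludes.

\paragraph{Notations} We write $z=(x,a)\in\mR^n$, where $n=d_x+d_a$. Euclidean and matrix norms are denoted by $|\cdot|$. Sequences are indexed by $t\ge0$, and $\|\bz\|^2=\sum_t|z_t|^2$. The constants $c,C>0$ and $\lambda\in(0,1)$ may change between occurrences. They never depend on $m$, on a mesh size, or on the unknown plant within the class under discussion.

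\section{Preliminaries}\label{sec:prelim}
\subsection{Plants, costs and experiments}\label{sec:setting}
Fix an integer $s\ge2$ and a cost level $\Lambda>0$. Put $\|f\|_j=\max_{1\le i\le j}\sup_z|\D^if(z)|$.

\begin{assumption}\label{as:standing}
A \emph{plant} is a $C^s$ map $f:\mR^n\to\mR^{d_x}$ with $f(0)=0$ and $\|f\|_s<\infty$, whose linearization $(A,B)=\D f(0)$ is stabilizable. The known stage cost $\ell(x,a)=q(x)+r(a)$ is $C^\infty$, with $q(0)=r(0)=0$, $\ell(z)\ge|z|^2$ and $\D^2r\succ0$ everywhere.
\end{assumption}

Plants carry the topology of $\|\cdot\|_s$. For $M>1$, let $\mc F_M$ be the set of plants with $\|f\|_s\le M$ for which there are matrices $F,P$ with
$$|F|\le M,\qquad I\preceq P\preceq MI,\qquad (A+BF)^\top P(A+BF)\preceq P-I .$$
Every plant is interior to $\mc F_M$ when $M$ is large. By mollification and a cutoff, every plant is a limit of plants that are $C^\infty$ on a prescribed ball.

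The cost of a sequence is $L(\bz)=\sum_t\ell(z_t)$. The value $V_f(x)$ is the infimum of $L$ over the trajectories of \eqref{eq:system} from $x$. A \emph{policy} is any map $u:\mR^{d_x}\to\mR^{d_a}$, and $J_f(u,x)$ is the cost of its closed-loop trajectory from $x$.

A \emph{snapshot} at a chosen pair $z$ returns $f(z)$ plus an independent $N(0,\sigma^2I)$ error. The level $\sigma\ge0$ is fixed and known. Put
$$(d,\bar m)=(d_x,m)\ \text{ if }\sigma=0,\qquad (d,\bar m)=(d_x+2s,\,m/\log m)\ \text{ if }\sigma>0 .$$
An \emph{$R$-round procedure} takes at most $m$ snapshots per round. Their locations may depend on earlier rounds and on a random seed. It returns a policy $\hat u$ and a function $\hat V$. For a set $\mc O$ of plants and $\rho>0$, define
\begin{align*}
\mc E_R(m,\mc O)&=\inf\ \sup_{f\in\mc O}\ \mbb E\min\Big\{1,\sup_{V_f(x)\le\Lambda}\big(J_f(\hat u,x)-V_f(x)+|\hat V(x)-V_f(x)|\big)\Big\},\\
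\mc E^\rho_R(m,\mc O)&=\inf\ \sup_{f\in\mc O}\ \mbb E\min\Big\{1,\sup_{V_f(x)\le\Lambda,\ |x|\le\rho}\big(J_f(\hat u,x)-V_f(x)\big)\Big\}.
\end{align*}
The infima are over all $R$-round procedures whose designs, pointwise outputs and errors are measurable. The second risk asks only for a good feedback near the equilibrium.

\subsection{Optimal trajectories and costates}
In this subsection $f\in\mc F_M$, and constants depend only on $M,\Lambda,\ell$ and the dimensions.

\begin{lemma}[Tracking]\label{le:track}
There is $\delta_0>0$ with the following property. Let $\|\bz\|^2\le\Lambda+1$ and $e_t=f(z_t)-x_{t+1}$. If $\delta:=|x'-x_0|+\|e\|\le\delta_0$, then $f$ has a trajectory $\bz'$ from $x'$ with $\|\bz'-\bz\|\le C\delta$. In particular,
$$V_f(x')\le L(\bz)+C(\|\bz\|+\delta)\delta .$$
\end{lemma}
\begin{proof}
Apply $a_t'=a_t+F\xi_t$, where $\xi_t=x_t'-x_t$. Then
$$\xi_{t+1}=(A+BF)\xi_t+e_t+O\big((|z_t|+|\xi_t|)|\xi_t|\big).$$
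In the norm $|\xi|_P=(\xi^\top P\xi)^{1/2}$, the matrix $A+BF$ has norm at most $\sqrt{1-1/M}$. Fix a larger $\lambda<1$. As long as $|\xi_t|\le c$, Young's inequality gives
$$|\xi_{t+1}|_P\le(\lambda+C|z_t|^2)|\xi_t|_P+C|e_t| .$$
A product of $j$ consecutive factors $\lambda+C|z_t|^2$ is at most $\lambda^j\exp(C\|\bz\|^2)\le C\lambda^j$. Hence
$$|\xi_t|\le C\lambda^t|\xi_0|+C\sum_{i<t}\lambda^{t-1-i}|e_i|\le C\delta .$$
For small $\delta_0$, the condition $|\xi_t|\le c$ persists by induction, and the convolution bound gives $\|\xi\|\le C\delta$. The cost bound follows because $|\nabla\ell(z)|\le C|z|$ on bounded sets.
\end{proof}

An optimal trajectory exists whenever $V_f(x)<\infty$, by a diagonal argument and Fatou's lemma. Choosing an optimal first input at each such state gives an optimal policy $u_f$. Apply Lemma \ref{le:track} first with $\bz=0$ and then with an optimal $\bz$. Whenever $V_f(y)\le\Lambda+1$ and $|y'-y|\le\delta_0$, we obtain
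\begin{equation}\label{eq:V}
|y|^2\le V_f(y)\le\Gamma|y|^2,\qquad V_f(y')\le V_f(y)+C(|y|+|y'-y|)\,|y'-y| ,
\end{equation}
with a constant $\Gamma>1$.

Let $\mc H$ be the Hilbert space of square-summable sequences in $\mR^{n+d_x}$. We write its elements as \emph{triples} $\zeta=(x_t,a_t,\pi_t)_t$. The \emph{Pontryagin map} $\mc P_f:\mc H\to\mc H$ is
$$\mc P_f(\zeta)_t=\Big(f(z_t)-x_{t+1},\ \ \nabla\ell(z_t)+\D f(z_t)^\top\pi_{t+1}-(\pi_t,0)\Big).$$
The norm of $\mc H$ dominates the supremum norm, so $\mc P_f$ is $C^{j-1}$ wherever $f$ is $C^j$. Both $\mc P_f(\zeta)$ and $\D\mc P_f(\zeta)$ are jointly continuous in $(f,\zeta)$.

A triple is \emph{optimal} if $\mc P_f(\zeta)=0$ and $L(\bz)=V_f(x_0)\le\Lambda+1$. Its pairs $z_t$ are \emph{optimal pairs}. Every tail of an optimal triple is optimal.

\begin{lemma}[Costates]\label{le:costate}
Every optimal trajectory of cost at most $\Lambda+1$ extends to an optimal triple. There are constants $C_0$ and $\lambda_0<1$ such that every optimal triple satisfies
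\begin{equation}\label{eq:decay}
|\zeta_t|\le C_0\lambda_0^t|x_0|,\qquad t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:V}, $V_f(x_{t+1})=V_f(x_t)-\ell(z_t)\le(1-1/\Gamma)V_f(x_t)$. Hence $|z_t|\le C\lambda^t|x_0|$.

Put $G_t=\D_xf(z_t)+\D_af(z_t)F$. As in the preceding proof, a product of $j$ consecutive $G_t$ has norm at most $C\lambda^j$. The linearized constraint
\begin{equation}\label{eq:constraint}
(y_t)_t=(\xi_t,\alpha_t)_t\ \mapsto\ \big(-\xi_0,\ (\D f(z_t)y_t-\xi_{t+1})_t\big)
\end{equation}
is therefore onto, as one sees by taking $\alpha_t=F\xi_t$. The Lagrange multiplier rule gives a square-summable $\pi$ with $\mc P_f(\zeta)=0$. Any such $\pi$ satisfies $\pi_t=\nabla q(x_t)+F^\top\nabla r(a_t)+G_t^\top\pi_{t+1}$. Iterating gives $|\pi_t|\le C\sum_{j\ge0}\lambda^j|z_{t+j}|$, which proves \eqref{eq:decay}.
\end{proof}

\subsection{Interpolation and indistinguishability}
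The next two facts are standard, and we include their short proofs.

\begin{fact}[Local interpolation]\label{fa:interp}
Let $e$ be a $C^s$ map on a cube of side $h$, with $|\D^se|\le2M$. Suppose that each component is at most $4h^s$ in absolute value at the $s^n$ nodes of the equispaced tensor grid of the cube. Then $|e|\le Ch^s$ and $|\D e|\le Ch^{s-1}$ on the cube.
\end{fact}
\begin{proof}
The Taylor remainder of order $s$ satisfies both bounds. The Taylor polynomial of degree $s-1$ is then $O(h^s)$ at the nodes, which determine it. Rescale to the unit cube and use the equivalence of norms on polynomials of bounded degree.
\end{proof}

\begin{fact}[Change of plant]\label{fa:tv}
Suppose that two plants agree outside a set $\mbb B$ and differ by at most $\delta$ on it. Run the same procedure on both, and let $Y$ count its snapshots in $\mbb B$. For every $\eta>0$, the total variation distance between the laws of the two records, seed included, is at most
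$$\eta+\mP(Y>\eta^2\sigma^2/\delta^2).$$
The probability may be taken under either plant.
\end{fact}
\begin{proof}
Stop just before the count would exceed $\eta^2\sigma^2/\delta^2$. If $\sigma=0$, the stopped records coincide. If $\sigma>0$, the chain rule bounds their Kullback--Leibler divergence by $\eta^2/2$. By Pinsker's inequality they can be coupled to agree with probability at least $1-\eta$. If they agree and no stop occurs, the full records agree.
\end{proof}

\section{Regular Plants}\label{sec:regular}
\subsection{Definition of regularity}
A \emph{Jacobi field} along $\zeta$ is an element $(y_t,\mu_t)_t$ of the kernel of $\D\mc P_f(\zeta)$. With $y_t=(\xi_t,\alpha_t)$ and $H_t=\D^2(\ell+\pi_{t+1}\cdot f)(z_t)$, it is a square-summable solution of
\begin{equation}\label{eq:jacobi}
\xi_{t+1}=\D f(z_t)y_t,\qquad H_ty_t+\D f(z_t)^\top\mu_{t+1}=(\mu_t,0).
\end{equation}

\begin{definition}
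A plant is \emph{regular} (at level $\Lambda$) if, along each of its optimal triples, the only Jacobi field with $\xi_0=0$ and $\mu_0=0$ is zero.
\end{definition}

The definition allows several optimal trajectories from one state. It also allows Jacobi fields with $\xi_0=0$ and $\mu_0\ne0$, for which the second-order sufficient condition fails.

\begin{lemma}\label{le:fredholm}
Let $f$ be a plant and $\zeta\in\mc H$.
\begin{enumerate}
\item[(a)] The map $\zeta\mapsto(\mc P_f(\zeta),x_0)$ has an invertible derivative at $0$.
\item[(b)] The operator $\D\mc P_f(\zeta)$ is Fredholm of index $d_x$.
\item[(c)] A sequence $(\mu_{t+1},y_t)_t\in\mc H$ is orthogonal to the range of $\D\mc P_f(\zeta)$ if and only if $\xi_0=0$ and \eqref{eq:jacobi} holds with $\mu_0=0$.
\end{enumerate}
Hence $f$ is regular if and only if $\D\mc P_f$ is onto at every optimal triple.
\end{lemma}
\begin{proof}
Up to ordering and a sign, the derivative in (a) is $\left[\begin{smallmatrix}H&G^*\\G&0\end{smallmatrix}\right]$. Here $H$ acts by $\D^2\ell(0)\succeq2I$, and $G$ is the surjection \eqref{eq:constraint} at $\bz=0$. Both $H$ and $GH^{-1}G^*$ are invertible, which proves (a).

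In particular, $\D\mc P_f(0)$ is onto and has a kernel of dimension $d_x$. The difference $\D\mc P_f(\zeta)-\D\mc P_f(0)$ is banded with blocks tending to zero, so it is compact. This proves (b).

For (c), pair the sequence with the image of a variation $(\dot z,\dot\pi)$:
$$\sum_t\mu_{t+1}\cdot\big(\D f(z_t)\dot z_t-\dot x_{t+1}\big)+\sum_t y_t\cdot\big(H_t\dot z_t+\D f(z_t)^\top\dot\pi_{t+1}-(\dot\pi_t,0)\big).$$
The coefficient of $\dot\pi_0$ is $-\xi_0$. The coefficients of $\dot\pi_{t+1}$ and $\dot z_t$ give the two equations in \eqref{eq:jacobi}, with $\mu_0=0$.
\end{proof}

\begin{remark}[A sufficient condition]
Let $H_t^{ax},H_t^{aa}$ be the lower blocks of $H_t$. Suppose that
$$\begin{bmatrix}\D_xf(z_t)&\D_af(z_t)\\H_t^{ax}&H_t^{aa}\end{bmatrix}$$
is invertible along all optimal triples. If $\xi_t=\mu_t=0$, then \eqref{eq:jacobi} says that its transpose annihilates $(\mu_{t+1},\alpha_t)$. Induction shows that $f$ is regular. This covers every plant $f_0(x)+Ba$ with $\D f_0$ everywhere invertible.
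\end{remark}

\begin{remark}[Discontinuous optimal feedback]
The scalar plant $x+a$ is regular at every level. Take $r(a)=a^2$, and $q$ with $q(1)>36$ and $q(2)=4$. From $x\in[0,6]$, moving to $0$ adds at most $36$ to the cost, so the optimal successor is never $1$. From $x=6$, moving to $2$ and then to $0$ adds $24$, while any successor $y\le1$ adds at least $25$. The optimal successor of $0$ is $0$. Every optimal policy is therefore discontinuous on $[0,6]$.
\end{remark}

\subsection{Dimension of the nearly optimal triples}
For $f\in\mc F_M$ and $w\ge0$, let $\mc A_f(w)$ be the set of triples that satisfy \eqref{eq:decay} and
$$\|\mc P_f(\zeta)\|\le w,\qquad L(\bz)\le\min\{\Lambda+1,\ V_f(x_0)+w\}.$$
Thus $\mc A_f(0)$ is the set of optimal triples.

\begin{lemma}\label{le:compact}
Let $f_j\to f$ in $\mc F_M$, $w_j\to0$ and $\zeta^j\in\mc A_{f_j}(w_j)$. Then a subsequence of $\zeta^j$ converges to an element of $\mc A_f(0)$. In particular, $\mc A_f(0)$ is compact.
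\end{lemma}
\begin{proof}
The bounds \eqref{eq:decay} and $|x_0|^2\le\Lambda+1$ define a compact subset of $\mc H$. A limit point $\zeta$ satisfies $\mc P_f(\zeta)=0$ and $L(\bz)\le\Lambda+1$. Apply Lemma \ref{le:track} to the plant $f_j$ and an optimal trajectory of $f$ from $x_0$. Along the subsequence, this gives $\limsup V_{f_j}(x_0^j)\le V_f(x_0)$. Hence $L(\bz)\le V_f(x_0)$, and $\zeta$ is optimal.
\end{proof}

\begin{proposition}[Covering bound]\label{pr:cover}
Let $f_0$ be regular and interior to $\mc F_M$. There are an open neighborhood $\mc O_0\subset\mc F_M$ of $f_0$ and $w_0>0$ such that every $f\in\mc O_0$ is regular and, for $0<w\le w_0$, the set $\mc A_f(w)$ is covered by $Cw^{-d_x}$ sets of diameter at most $Cw$.
\end{proposition}
\begin{proof}
Let $\zeta^0\in\mc A_{f_0}(0)$, and let $E$ be the orthogonal projection onto the kernel of $\D\mc P_{f_0}(\zeta^0)$. By Lemma \ref{le:fredholm}, this kernel has dimension $d_x$ and $T=(\D\mc P_{f_0}(\zeta^0),E)$ is invertible. For $f$ near $f_0$ and $\zeta$ in a small open ball around $\zeta^0$,
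$$\|(\D\mc P_f(\zeta),E)-T\|\le\tfrac12\|T^{-1}\|^{-1}.$$
On that ball $\D\mc P_f$ is onto, and integration along segments gives
\begin{equation}\label{eq:chart}
\|\zeta-\zeta'\|\le C\big(\|\mc P_f(\zeta)-\mc P_f(\zeta')\|+\|E\zeta-E\zeta'\|\big).
\end{equation}
Finitely many such balls cover $\mc A_{f_0}(0)$. By Lemma \ref{le:compact}, they also cover $\mc A_f(w)$ for $f$ near $f_0$ and small $w$. These plants are therefore regular.

Divide the image of each ball under its projection $E$ into $Cw^{-d_x}$ sets of diameter at most $w$. By \eqref{eq:chart}, the part of $\mc A_f(w)$ in the ball that lies over one of these sets has diameter at most $Cw$.
\end{proof}

By Lemma \ref{le:fredholm}(a), the same argument applies at $\zeta^0=0$ with $E\zeta=x_0$. We shrink $\mc O_0$ so that this version of \eqref{eq:chart} also holds on a fixed ball around $0$.

\subsection{Genericity}
\begin{theorem}[Regular plants are generic]\label{th:generic}
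Under Assumption \ref{as:standing}, the regular plants are open and dense. Moreover, let $f$ be any plant that is $C^{d_x+2}$ on $\{|z|^2<\Lambda+2\}$. Then there are smooth compactly supported maps $\psi_1,\dots,\psi_k$, vanishing near $0$, such that $f_\theta=f+\sum_i\theta_i\psi_i$ is regular for almost every sufficiently small $\theta\in\mR^k$.
\end{theorem}
\begin{proof}
Openness is part of Proposition \ref{pr:cover}. Density follows from the second assertion by smoothing, so it remains to prove that assertion.

Let $\zeta$ be an optimal triple of $f$. A perturbation $\psi$ of the plant changes $\mc P_f(\zeta)$ by $(\psi(z_t),\D\psi(z_t)^\top\pi_{t+1})_t$. We claim that these vectors, together with the range of $\D\mc P_f(\zeta)$, span $\mc H$. The range is closed and has finite codimension. If the claim failed, Lemma \ref{le:fredholm}(c) would give a nonzero Jacobi field with $\xi_0=\mu_0=0$ and
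\begin{equation}\label{eq:orth}
\sum_t\big(\mu_{t+1}\cdot\psi(z_t)+\pi_{t+1}\cdot\D\psi(z_t)y_t\big)=0
\end{equation}
for all smooth compactly supported $\psi$ that vanish near $0$. Let $t$ be the first index with $(y_t,\mu_{t+1})\ne0$. Then $\xi_t=0$ and $\mu_t=0$.

If $z_t=0$, the tail of $\zeta$ from time $t$ vanishes by \eqref{eq:decay}. The tail of the Jacobi field then vanishes by Lemma \ref{le:fredholm}(a), a contradiction.

Suppose that $z_t\ne0$. The value decreases strictly at each nonzero pair, and the trajectory tends to $0$. Thus $z_t$ occurs only once and is isolated in the trajectory. We may prescribe $\psi(z_t)$ and $\D\psi(z_t)$ freely while all other terms of \eqref{eq:orth} vanish. It follows that $\mu_{t+1}=0$ and $\pi_{t+1}y_t^\top=0$. Then $\alpha_t\neq0$ by the choice of $t$, so $\pi_{t+1}=0$ and $H_t=\D^2\ell(z_t)$. Now \eqref{eq:jacobi} gives $\D^2r(a_t)\alpha_t=0$, again a contradiction. This proves the claim.

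For each $\zeta$, finitely many $\psi$ suffice. Surjectivity is an open condition and $\mc A_f(0)$ is compact. Hence one finite family makes $(\zeta,\theta)\mapsto\mc P_{f_\theta}(\zeta)$ a $C^{d_x+1}$ submersion on $\mc W\times\{|\theta|<\theta_0\}$, for some open $\mc W\supset\mc A_f(0)$. Its zero set is a second countable $C^{d_x+1}$ manifold of dimension $d_x+k$.

By Sard's theorem \cite{sard}, a $C^{d_x+1}$ map from such a manifold to $\mR^k$ has a null set of critical values. Apply this to the projection onto $\theta$. Over a regular value, the range of the $\theta$-derivative is contained in the range of the $\zeta$-derivative. Thus $\D\mc P_{f_\theta}$ is onto at all zeros in $\mc W$. Finally, $\mc A_{f_\theta}(0)\subset\mc W$ for small $\theta$ by Lemma \ref{le:compact}.
\end{proof}

\section{Learning in Closed Loop and Controller Synthesis}\label{sec:learning}
\subsection{The procedure}
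The procedure knows $M,s,\ell,\Lambda$ and $\sigma$. It uses no nominal plant and no regularity constant. Put
$$\mbb S_0=\{z:|z|^2\le\Lambda+1\},\qquad \nu(h)=\max\{1,\lceil4\sigma^2h^{-2s}\log m\rceil\}.$$
Round $k=1,\dots,R$ has three steps.
\begin{enumerate}
\item \emph{Design.} Call a closed cube of the grid $h\mbb Z^n$ active if it meets $\mbb S_{k-1}$. Let $h_k$ be the smallest $h=2^{-j}\in[1/m,1]$ for which there are at most $m/(s^n\nu(h))$ active cubes.
\item \emph{Measure.} Take $\nu(h_k)$ snapshots at each of the $s^n$ tensor nodes of each active cube. Round each average to the nearest point of $h_k^s\mbb Z^{d_x}$.
\item \emph{Update.} Call $g\in\mc F_M$ \emph{unfalsified} if, for every $j\le k$, it matches the rounded averages of round $j$ within $2h_j^s$ in each component. Let $\mbb S_k$ be the set of optimal pairs of all unfalsified models.
\end{enumerate}
After round $R$, choose any unfalsified $g$ and return $\hat u=u_g$ and $\hat V=V_g$. If some step is impossible, return zero functions. The rounded data take countably many values, so all choices are measurable.

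From the second round on, each snapshot lies within $\sqrt n\,h_k$ of the graph of a policy that is optimal for an unfalsified model. In this sense the later rounds are closed-loop experiments with a small dither.

\subsection{Stability and performance for every plant}
Write $\omega_h(b)=\min\{h^s,h^{s-1}b\}$ for $b\ge0$.

\begin{lemma}[Accuracy on optimal pairs suffices]\label{le:transfer}
Let $f,g\in\mc F_M$, and suppose that $|f(z)-g(z)|\le C\omega_h(|z|)$ at every optimal pair of $g$. If $h$ is small enough and $V_g(x)\le\Lambda+1$, then the trajectory of $f$ under $u_g$ satisfies
$$|z_t|\le C\lambda^t|x|,\qquad J_f(u_g,x)\le V_g(x)+C|x|\,\omega_h(|x|).$$
\end{lemma}
\begin{proof}
Let $z=(x,u_g(x))$. Apply \eqref{eq:V} to $g$ with $y=g(z)$ and $y'=f(z)$. Since $|y|\le M|z|$, for small $h$ we have
$$V_g(f(z))\le V_g(x)-\ell(z)+C|z|\,\omega_h(|z|)\le V_g(x)-\tfrac12\ell(z).$$
The set $\{V_g\le\Lambda+1\}$ is therefore invariant, and $V_g$ contracts by the factor $1-1/(2\Gamma)$. The decay follows from $|z_t|^2\le\ell(z_t)\le V_g(x_t)$. Summing the first inequality over time gives the cost bound.
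\end{proof}

\begin{theorem}[Guarantee without regularity]\label{th:every}
Let $f\in\mc F_M$ and let $m$ exceed a threshold independent of $f$. The following statements hold with probability at least $1-2d_xR/m$, and surely if $\sigma=0$.
\begin{enumerate}
\item[(a)] All steps are possible, and $h_R\le\dots\le h_1\le C\bar m^{-\beta_1}$.
\item[(b)] If $V_f(x)\le\Lambda$, the closed loop under $\hat u$ satisfies $|x_t|\le C\lambda^t|x|$, and
$$J_f(\hat u,x)-V_f(x)+|\hat V(x)-V_f(x)|\le C\min\{h_R^s|x|,\ h_R^{s-1}|x|^2\}.$$
\item[(c)] If $g$ is unfalsified after round $k$, then $\|\mc P_f(\zeta)\|\le Ch_k^{s-1}|x_0|$ for $\zeta\in\mc A_g(0)$, and $\mc A_g(0)\subset\mc A_f(Ch_k^{s-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given the past, a component of an average in round $k$ has an error above $h_k^s$ with probability at most $2m^{-2}$. There are at most $d_xRm$ such components. We work on the event that none has such an error. Then $f$ is never falsified.

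The set $\mbb S_0$ meets at most $Ch^{-n}$ cubes, which gives the bound on $h_1$. The sets $\mbb S_k$ decrease, so each mesh remains affordable in the next round. This proves (a).

Let $g$ be unfalsified after round $k$. Fact \ref{fa:interp} applies to $f-g$ on every active cube. If $|z|<h_k$, a grid cube containing $z$ also contains $0$, where $f-g$ vanishes. Hence
\begin{equation}\label{eq:accuracy}
|f(z)-g(z)|\le C\omega_{h_k}(|z|),\qquad|\D f(z)-\D g(z)|\le Ch_k^{s-1},\qquad z\in\mbb S_{k-1}.
\end{equation}
The set $\mbb S_{k-1}$ contains the optimal pairs of both $f$ and $g$. Lemma \ref{le:transfer} therefore applies in both directions. With $\epsilon(x)=C|x|\omega_{h_k}(|x|)$, it gives
\begin{align}
V_g(x)&\le V_f(x)+\epsilon(x)&&\text{if }V_f(x)\le\Lambda+1,\label{eq:gf}\\
V_f(x)\le J_f(u_g,x)&\le V_g(x)+\epsilon(x)&&\text{if }V_g(x)\le\Lambda+1.\label{eq:fg}
\end{align}
If $V_f(x)\le\Lambda$ and $m$ is large, then \eqref{eq:gf} implies $V_g(x)\le\Lambda+1$. Taking $k=R$ proves (b).

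For (c), let $\zeta\in\mc A_g(0)$. All its pairs lie in $\mbb S_{k-1}$. By \eqref{eq:accuracy} and \eqref{eq:decay},
$$\|\mc P_f(\zeta)\|=\|\mc P_f(\zeta)-\mc P_g(\zeta)\|\le Ch_k^{s-1}\|\zeta\|\le Ch_k^{s-1}|x_0| .$$
Also $L(\bz)=V_g(x_0)\le V_f(x_0)+Ch_k^s$. This follows from \eqref{eq:gf} if $V_f(x_0)\le\Lambda+1$, and is immediate otherwise.
\end{proof}

The mesh $h_R$ is known to the experimenter. Part (b) is thus an a posteriori guarantee, valid whether or not the plant is regular.

\subsection{Rates near a regular plant}
\begin{theorem}[Upper bounds]\label{th:upper}
Let $f_0$ be regular and interior to $\mc F_M$, and let $\mc O_0$ be as in \S\ref{sec:regular}. There is $\rho>0$ such that, for each fixed $R$ and all large $m$, the procedure achieves
$$\mc E_R(m,\mc O_0)\le C\bar m^{-s\beta_R},\qquad\mc E_R^\rho(m,\mc O_0)\le C\bar m^{-2(s-1)\beta_R}.$$
\end{theorem}
\begin{proof}
Let $f\in\mc O_0$, and work on the event of Theorem \ref{th:every}. Its complement matters only if $\sigma>0$. It then contributes $O(1/m)$, and both claimed exponents are less than $1$.

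We show by induction that $h_k\le C\bar m^{-\beta_k}$. The case $k=1$ is Theorem \ref{th:every}(a). For $k\ge2$, part (c) shows that $\mbb S_{k-1}$ consists of first pairs of triples in $\mc A_f(w)$, where $w=C\bar m^{-(s-1)\beta_{k-1}}$. For small $h$, apply Proposition \ref{pr:cover} at the scale $w'=\max\{w,h\}$. The number of active cubes is at most
$$C(w')^{-d_x}(w'/h)^n=Ch^{-d_x}\max\{1,w/h\}^{d_a}.$$
Taking $\nu(h)$ into account, the mesh $h$ is affordable whenever
\begin{equation}\label{eq:budget}
h^{-d}\max\{1,w/h\}^{d_a}\le c\,\bar m .
\end{equation}
By \eqref{eq:beta}, both $d\beta_k$ and $(d+d_a)\beta_k-(s-1)d_a\beta_{k-1}$ are at most $1$. Hence \eqref{eq:budget} holds for a dyadic $h\in[C'\bar m^{-\beta_k},2C'\bar m^{-\beta_k}]$ when $C'$ is large. This completes the induction, and Theorem \ref{th:every}(b) gives the first bound.

For the second bound, let $x$ be small. Let $\zeta$ be an optimal triple of the final model that starts with $(x,\hat u(x))$. Let $\zeta^*$ be an optimal triple of $f$ from $x$. By \eqref{eq:decay}, both lie in the ball where \eqref{eq:chart} holds with $E\zeta=x_0$. Theorem \ref{th:every}(c) then gives
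$$|\hat u(x)-a_0^*|\le Ch_R^{s-1}|x| .$$
Apply $\hat u(x)$ to $f$ once, and then track the tail of $\bz^*$ by Lemma \ref{le:track}. The resulting trajectory $\bz'$ satisfies $\|\bz'-\bz^*\|\le Ch_R^{s-1}|x|$.

The Lagrangian $\sum_t[\ell(z_t)+\pi^*_{t+1}\cdot(f(z_t)-x_{t+1})]$ equals $L$ on trajectories. It is stationary at $\bz^*$ under variations that fix $x_0$, and its second derivative is bounded near $\bz^*$. Therefore
$$\ell(x,\hat u(x))+V_f(f(x,\hat u(x)))-V_f(x)\le L(\bz')-L(\bz^*)\le Ch_R^{2(s-1)}|x|^2 .$$
For small $\rho$, this applies at every state of a closed-loop trajectory from $|x|\le\rho$. Summation gives $J_f(\hat u,x)-V_f(x)\le Ch_R^{2(s-1)}|x|^2$.
\end{proof}

\begin{remark}[One model per round is enough]
The union over all unfalsified models can be avoided. Choose one unfalsified $g$. Replace $\mbb S_k$ by the first pairs of those triples in $\mc A_g(Ch_k^{s-1})$ whose pairs all lie in $\mbb S_{k-1}$. The proof of Theorem \ref{th:every}(c), applied to two unfalsified models, shows that this set contains the optimal pairs of every unfalsified model. By \eqref{eq:accuracy} and \eqref{eq:gf}, these triples lie in $\mc A_f(C'h_k^{s-1})$. Both theorems therefore remain valid.
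\end{remark}

\section{Lower Bounds for Every Number of Rounds}\label{sec:lower}
\subsection{Reduction to a one-step problem}
\begin{lemma}\label{le:onestep}
Let $\mc O$ be a nonempty open set of plants and let $\rho>0$. There are smooth local coordinates $(x,b)$ for the pairs $(x,a)$, a cube $\mbb B_0=(x^*,0)+(-h_0,h_0)^n$ in these coordinates with $h_0\le1$, a function $V$, and $\varepsilon_0>0$ with the following property. To each $\phi\in C_c^\infty(\mbb B_0)$ with $\|\phi\|_{C^s}\le\varepsilon_0$ corresponds a plant $f^\phi\in\mc O$, and $|f^\phi-f^{\phi'}|\le C|\phi-\phi'|$ pointwise. For every $x$ in the projection of $\mbb B_0$:
\begin{enumerate}
\item[(a)] We have $|x|\le\rho$ and $V_{f^\phi}(x)=V(x)+\min_b\,(|b|^2+\phi(x,b))\le\Lambda$. The function minimized is strictly convex. Denote its minimizer by $b^\phi(x)$.
\item[(b)] A policy whose input at $x$ has coordinate $b$ has excess cost at least $\min\{c,\frac12|b-b^\phi(x)|^2\}$. If its pair lies outside $\mbb B_0$, the excess cost is at least $c$.
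\end{enumerate}
\end{lemma}
\begin{proof}
Choose $f\in\mc O$ that is $C^\infty$ near $0$ and has $A\ne0$, and write $V=V_f$. By Lemma \ref{le:fredholm}(a), the inverse function theorem and \eqref{eq:decay}, each small $x$ has a unique optimal triple, which depends smoothly on $x$. Thus $V$, $u_f$ and $Q=\ell+V\circ f$ are smooth near $0$. The Hessians of $V$ and $Q$ are positive definite there, since $V(x)\ge|x|^2$ and $Q(z)\ge|z|^2$.

If $f(x,u_f(x))=0$ for all small $x$, stationarity would give $\nabla r(u_f(x))=0$. Then $u_f=0$ near the origin and $A=0$, which is excluded. We can therefore choose an arbitrarily small $x^*\ne0$ whose optimal successor $y^*$ is nonzero. Then $\nabla V(y^*)\ne0$.

Near $(x^*,u_f(x^*))$, Taylor's formula gives
$$Q(x,a)=V(x)+(a-u_f(x))^\top W(x,a)(a-u_f(x)),$$
with $W$ smooth and positive definite. Take $b=W^{1/2}(a-u_f(x))$, so that $Q=V(x)+|b|^2$. Put $v=V(x^*)$ and $\kappa=q(x^*)/4$. Choose $h_0$ so small that $|V(x)-v|<\kappa/2$ and $q(x)>3\kappa$ on the projection of $\mbb B_0$. For these $x$, uniqueness of the optimal input and compactness give $Q(x,a)\ge V(x)+c$ whenever $(x,a)\notin\mbb B_0$.

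Let $\Psi(y,t)$ be the local flow of $\nabla V/|\nabla V|^2$ near $y^*$. Define $f^\phi(z)=\Psi(f(z),\phi(z))$ on $\mbb B_0$, and $f^\phi=f$ elsewhere. Then $\ell+V\circ f^\phi=Q+\phi$ and $\|f^\phi-f\|_s\le C\varepsilon_0$. Take $\varepsilon_0<\kappa/2$ so small that $f^\phi\in\mc O$.

It remains to rule out a benefit from visiting the perturbed set later. Consider a finite-cost trajectory of $f^\phi$ from $x$. It visits $\mbb B_0$ only finitely often, and the cost from its last visit on exceeds $v-\kappa$. If it visits $\mbb B_0$ at a positive time, its total cost therefore exceeds $v+2\kappa$. Otherwise its cost is at least $(Q+\phi)(x,a_0)$.

On the other hand, $\min_a(Q+\phi)(x,a)<v+\kappa$. A minimizing input leads to a state where $V<v-2\kappa$, and the optimal trajectory of $f$ from that state avoids $\mbb B_0$. Hence $V_{f^\phi}(x)=\min_a(Q+\phi)(x,a)$. A first input $a$ causes an excess cost of at least $\min\{\kappa,(Q+\phi)(x,a)-V_{f^\phi}(x)\}$.

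For small $\varepsilon_0$, the minimum is attained in $\mbb B_0$, and the $b$-Hessian of $|b|^2+\phi$ is at least $I$. With $x^*$ and $h_0$ small enough, this proves (a) and (b).
\end{proof}

\subsection{Hiding one scale per round}
\begin{theorem}[Lower bounds]\label{th:lower}
Under Assumption \ref{as:standing}, let $\mc O$ be a nonempty open set of plants, $\rho>0$ and $R\ge1$. There is $c>0$ such that, for all $m\ge1$,
$$\mc E_R(m,\mc O)\ge c\,m^{-s\beta_R},\qquad\mc E_R^\rho(m,\mc O)\ge c\,m^{-2(s-1)\beta_R}.$$
\end{theorem}
\begin{proof}
We construct a random $\phi$ for Lemma \ref{le:onestep}. Put $h_k=c_km^{-\beta_k}$ and $w_k=\varepsilon h_k^{s-1}$, where $c_0=h_0$ and $\varepsilon\le1/4$. The constants $c_k\le c_{k-1}/8$ are chosen below. In particular, $h_k\le h_{k-1}/8$ and $w_k\le h_k/4$.

\emph{Step 1: a random tree of cubes.} A cube of level $k$ is open and has half-width $h_k$. The root is $\mbb B_0$. For a cube $\mbb B$ with center $(\bar x,\bar b)$, let $\chi_{\mbb B}$ be a fixed smooth cutoff, rescaled to have support in $\mbb B$ and to equal $1$ on the concentric cube of half the size. For $k<R$, put
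$$\mbb T_k=2h_{k+1}\mbb Z^{d_a}\cap[-w_k,w_k]^{d_a},\qquad\mbb G_k=2h_{k+1}\mbb Z^{d_x}\cap[-h_k/4,h_k/4]^{d_x}.$$
For each cube $\mbb B$ of level $k<R$, draw an independent uniform $\tau_{\mbb B}\in\mbb T_k$ and set
$$\phi_{\mbb B}=-2\chi_{\mbb B}\,\tau_{\mbb B}\cdot(b-\bar b).$$
The children of $\mbb B$ have the centers $(\bar x+\xi,\bar b+\tau_{\mbb B})$, $\xi\in\mbb G_k$. They lie where $\chi_{\mbb B}=1$. The candidate children, indexed by $\mbb G_k\times\mbb T_k$, are pairwise disjoint. For each cube of level $R$, draw an independent uniform sign $\iota_{\mbb B}$ and set
$$\phi_{\mbb B}=\iota_{\mbb B}\,\chi_{\mbb B}\,w_R\big(h_R-2(b_1-\bar b_1)\big).$$

Let $\phi=\sum_{\mbb B}\phi_{\mbb B}$. Cubes of one level are disjoint, so $\|\phi\|_{C^s}\le C(R+1)\varepsilon$. Fix $\varepsilon$ so that this is at most $\varepsilon_0$. The same bound holds after any terms are deleted. Deleting the terms of a level-$k$ cube and its descendants changes the plant only in that cube, and by at most $C_1h_k^s$. The constant $C_1$ does not depend on $c_1,\dots,c_R$.

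By induction on the level, $|b|^2$ plus the terms of the strict ancestors of $\mbb B$ equals $|b-\bar b|^2$ plus a constant on $\mbb B$. At the center $\bar x$ of a level-$R$ cube, strict convexity therefore gives
\begin{equation}\label{eq:leaf}
b^\phi(\bar x)=\bar b+\iota_{\mbb B}w_Re_1,\qquad V_{f^\phi}(\bar x)=v_{\mbb B}+\iota_{\mbb B}\varepsilon h_R^s .
\end{equation}
Here $e_1$ is the first coordinate vector, and $v_{\mbb B}$ does not depend on $\iota_{\mbb B}$. The number $N_k$ of level-$k$ cubes and the number of shifts satisfy
\begin{equation}\label{eq:counts}
N_k=\prod_{j<k}|\mbb G_j|\ge8^{-kd_x}(h_0/h_k)^{d_x},\qquad|\mbb T_{k-1}|\ge\max\{1,w_{k-1}/(2h_k)\}^{d_a}.
\end{equation}

\emph{Step 2: a random branch stays hidden.} Fix a procedure. Choose a branch $\mbb B_0\supset\dots\supset\mbb B_R$ by drawing its offsets $\xi$ uniformly, independently of the tree and the experiment. Let $\mP$ be the joint law of the tree, the branch and the record under $f^\phi$. Let $\mP_k$ be the corresponding law when the terms of $\mbb B_k$ and its descendants are deleted from the plant.

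Let $\mc G_k$ be generated by the tree, the branch, the seed and the outcomes of rounds $1,\dots,k$. Write $\Delta_k$ for the total variation distance between $\mP$ and $\mP_k$ on $\mc G_k$. Then $\Delta_0=0$. With $\eta=1/(12R)$, we claim that $c_k$ can be chosen so that
\begin{equation}\label{eq:delta}
\Delta_k\le\Delta_{k-1}+3\eta .
\end{equation}

Among the snapshots of rounds $1,\dots,k$, let $Y_k$ count those in $\mbb B_k$ and $Y_k'$ those in $\mbb B_{k-1}$. Both counts are $\mc G_{k-1}$-measurable, because round $k$ is designed before its outcomes are seen. Put $\nu_k=\eta^2\sigma^2/(C_1h_k^s)^2$. Fact \ref{fa:tv}, applied conditionally on the tree and the branch, gives
$$\Delta_k\le\eta+\mP(Y_k>\nu_k).$$

Under $\mP$, the offsets of the branch are independent of the tree and the record, so $\mbb E Y_k'\le Rm/N_{k-1}$. Thus $Y_k'\le Rm/(\eta N_{k-1})$ except with probability $\eta$. Under $\mP_{k-1}$, the plant depends neither on $\tau_{\mbb B_{k-1}}$ nor on the next offset. Given $\mbb B_{k-1}$ and the record, $\mbb B_k$ is then uniform among $|\mbb G_{k-1}||\mbb T_{k-1}|$ disjoint subsets of $\mbb B_{k-1}$. Since $Y_k$ is an integer, Markov's inequality yields
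$$\mP_{k-1}\Big(Y_k>\nu_k,\ Y_k'\le\frac{Rm}{\eta N_{k-1}}\Big)\le\frac{Rm}{\eta N_k|\mbb T_{k-1}|\max\{1,\nu_k\}}=:p_k .$$
Consequently $\mP(Y_k>\nu_k)\le\eta+\Delta_{k-1}+p_k$.

By \eqref{eq:counts}, the denominator of $p_k$ is at least $c\,h_k^{-d}\max\{1,w_{k-1}/h_k\}^{d_a}$. By \eqref{eq:beta}, one of the numbers $d\beta_k$ and $(d+d_a)\beta_k-(s-1)d_a\beta_{k-1}$ equals $1$. The denominator is thus at least $c'c_k^{-d}m$, where $c'>0$ may depend on $c_{k-1}$ but not on $c_k$ or $m$. A small $c_k$ gives $p_k\le\eta$. This proves \eqref{eq:delta}, and hence $\Delta_R\le1/4$.

\emph{Step 3: the last sign.} Let $(\bar x,\bar b)$ be the center of $\mbb B_R$, and write $\iota=\iota_{\mbb B_R}$. Consider two events in $\mc G_R$:
\begin{itemize}
\item $\hat V(\bar x)$ is at distance at least $\varepsilon h_R^s$ from $v_{\mbb B_R}+\iota\varepsilon h_R^s$;
\item the pair $(\bar x,\hat u(\bar x))$ lies outside $\mbb B_0$, or its $b$-coordinate is at distance at least $w_R$ from $\bar b+\iota w_Re_1$.
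\end{itemize}
Under $\mP_R$, the sign $\iota$ is independent of the output, $\bar x$, $\bar b$ and $v_{\mbb B_R}$ jointly. Each event therefore has probability at least $1/2$ under $\mP_R$, and at least $1/4$ under $\mP$. By \eqref{eq:leaf} and Lemma \ref{le:onestep}, the first event forces a value error of at least $\varepsilon h_R^s$, and the second an excess cost of at least $cw_R^2$. The supremum over $\mc O$ is at least the average over $\phi$, which proves both bounds.
\end{proof}

\subsection{The minimax rates and the role of regularity}
Theorems \ref{th:generic}, \ref{th:upper} and \ref{th:lower} together give the main result.

\begin{theorem}[Minimax rates]\label{th:main}
Under Assumption \ref{as:standing}, every plant in the open dense set of regular plants has a neighborhood $\mc O_0$ and a radius $\rho>0$ with the following property. For every nonempty open $\mc O\subset\mc O_0$, every fixed $R$ and all large $m$,
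$$c\,m^{-s\beta_R}\le\mc E_R(m,\mc O)\le C\bar m^{-s\beta_R},\qquad c\,m^{-2(s-1)\beta_R}\le\mc E_R^\rho(m,\mc O)\le C\bar m^{-2(s-1)\beta_R}.$$
\end{theorem}

Solving \eqref{eq:beta} shows what each round is worth. A single round gives $\beta_1=1/(d+d_a)$. If $s\ge3$, then $\beta_R=1/d$ after finitely many rounds, and $\beta_2=1/d$ exactly when $s\ge2+d_a/d$. If $s=2$, then $\beta_R=\frac1d\big(1-(\frac{d_a}{d+d_a})^R\big)$, which approaches $1/d$ without reaching it.

Some restriction on the plant is necessary.

\begin{proposition}[An exceptional plant]\label{pr:flat}
Under Assumption \ref{as:standing}, there is a plant such that each of its neighborhoods $\mc O$ satisfies $\mc E_R(m,\mc O)\ge c\,(Rm)^{-s/(d+d_a)}$, with $c>0$ independent of $R$ and $m$.
\end{proposition}
\begin{proof}
Choose $x^*\ne0$ with $q(x^*)<\Lambda/2$. Choose $0<t_1<|x^*|/4$ such that $t\mapsto q(te_1)$ has a positive derivative on $(0,t_1]$ and $v:=q(t_1e_1)<\Lambda/2$. Let $\vartheta$ be smooth on $[0,\infty)$ with $0\le\vartheta(t)\le\min\{t,v/2\}$, equal to $t$ near $0$ and constant for large $t$. Define $\gamma(a)\in(0,t_1]$ by $q(\gamma(a)e_1)=v-\vartheta(r(a))$. Let $\psi$ be a smooth cutoff that equals $1$ near $x^*$ and is supported in $\{|x-x^*|<|x^*|/2\}$. Put
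$$f(x,a)=\psi(x)\gamma(a)e_1 .$$
This is a plant with $A=0$ and $B=0$. For $|y|\le|x^*|/2$, we have $V_f(y)=q(y)$. Near $x^*$, it follows that $V_f(x)=q(x)+v$ and that \emph{every} small input is optimal.

This open set of optimal pairs contains $N\ge ch^{-n}$ disjoint cubes of half-width $h$. Under $f$, one of them, say $\mbb B$, receives at most $Rm/N$ snapshots in expectation. The plant $f-\varepsilon h^s\chi_{\mbb B}e_1$ lies in $\mc O$ for a small fixed $\varepsilon$. Its value at the central state of $\mbb B$ is lower than that of $f$ by at least $ch^s$. Take $h=c(Rm)^{-1/(d+d_a)}$ with $c$ small. Fact \ref{fa:tv} with $\eta=1/4$ and Markov's inequality bound the total variation distance between the two records by $1/2$. Under one of the two plants, the value error is therefore at least $ch^s/2$ with probability at least $1/4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
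Near a generic smooth plant with stabilizable linearization, this paper determined the sample exponent of synthesis over all feedback laws for each fixed number of experimental rounds. A sample fixed in advance must pay for the input dimension, whichever model is fitted to it. For $s\ge3$, finitely many rounds of closed-loop experiments reach the exponent of estimating a single $C^s$ function of the state. As far as data are concerned, and under Assumption \ref{as:standing}, this answers the question of \cite{tang} on unrestricted synthesis. It also gives a precise sense in which policy--state data are more informative than input--state data.

The results have limits. The constants depend on the dimensions and on the nominal plant, and a logarithmic gap remains under noise. The experimenter must be able to reset the state. The model is a $C^s$ fit to the data, not the kernel estimator of \cite{tang}, and no bound is given on the time needed to compute the design or the feedback. Input constraints, process noise and discounted costs are not covered. In the discounted case optimal trajectories may be recurrent, so the genericity argument would have to be replaced.

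\end{document}
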